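# Four Moments Suffice to Estimate the Error of the Best Linear Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the best linear predictor can often be estimated from a sample that is too small to learn that predictor. When the covariance is unknown and the dimension is comparable to the sample size $n$, existing guarantees rely on a correctly specified regression model, and it has been conjectured that they have no general agnostic counterpart. We determine the minimax rate for arbitrary joint distributions of features and labels with bounded kurtosis and a well-conditioned feature covariance. The rate is governed by an effective dimension $D$, computed from fourth moments. For $D=\gamma n$, it is $n^{-1/2}$ if $\gamma<1$ and an explicit slower power of $n$ if $\gamma>1$. The same rates hold for a single regression coefficient. We also obtain the classical sandwich asymptotics in every dimension $d=o(n)$, with no condition on the spectrum, and agnostic guarantees for $n=o(d)$.

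## 1 INTRODUCTION

Given features $x\in\mathbb R^d$ and a label $y$, the quantity
$$\sigma^2=\min_{\beta}\ \mathbb E\,(y-\langle\beta,x\rangle)^2$$
is the error that linear regression would reach with unlimited data. Estimating it from $n$ examples tells us whether a set of features is worth collecting, a task known as estimating *learnability* (Kong and Valiant, 2018). By polarization, it also contains the task of estimating one coefficient of the best linear predictor.

For $d$ comparable to $n$, the problem has mostly been studied inside a model. Dicker (2014) and Verzelen and Gassiat (2018) obtain the rate $n^{-1/2}$ in Gaussian linear models whose covariance is known or highly structured. Chen et al. (2024) allow an unknown covariance for Gaussian features with $d\le cn$. Lu (2026) studies optimal rates for a linear functional in linear models with independent noise and unknown covariance, and finds that the parametric rate fails when features outnumber examples. Model assumptions matter here. If each example of a Gaussian data set with $d=n/4$ is set to zero with probability $1/2$, the usual estimator $\mathrm{RSS}/(n-d)$ converges to two thirds of the new value of $\sigma^2$.

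Less is known without a model. Bias-corrected least squares gives root-$n$ inference on a coefficient for $d=o(n^{2/3})$ (Chang et al., 2023; Lin et al., 2024). Higher-order influence functions reach $d\le n/\mathrm{polylog}(n)$ for suitably bounded features (Robins et al., 2008; Liu et al., 2017). Kong and Valiant (2018) prove two guarantees that extend to $d\gg n$. One allows arbitrary labels under a fourth-moment condition, but needs the covariance to be known. The other allows an unknown covariance, but needs a linear model with independent noise and features that are a linear image of independent coordinates. They write that a fully general agnostic and non-isotropic analog "likely does not hold."

We show that fourth moments are enough, and we find the exact rate. The relevant dimension is
$$D=\big\|\,\mathbb E\big[\|\xi\|^2\xi\xi^\top\big]\big\|,$$
where $\xi$ is the whitened feature vector. This is the *statistical condition number* of Jain et al. (2018).

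**Theorem 3.5 (informal statement).** *Over all distributions with bounded kurtosis, well-conditioned features, and $D\le\gamma n$, the minimax error for $\sigma^2$ has order $n^{-1/2}$ if $\gamma<1$. It has order $n^{-\omega/2}$, for an explicit $\omega\in(0,1)$, if $\gamma>1$.*

The estimator averages products of inner products along short paths through the sample. Two paths that share $k$ examples can visit them in $k!$ relative orders, and paying this factor rules out any polynomial rate when $d\asymp n$. Our main step shows that bounded kurtosis alone makes all but two of these orders negligible. A similar suppression of crossing terms underlies the matrix inequalities of Tropp (2018) and Bandeira et al. (2023). The parameter that is small in the latter work, the norm of the covariance of the matrix entries, need not be small here.

The exponent $\omega$ comes from an extremal problem for analytic functions, as the exponents in population recovery do (Polyanskiy et al., 2017). Our lower bound reduces to a Gaussian linear model. We prove it in full because we need the exact exponent, but we claim no priority for that special case.

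**Contributions.** **[C1]** We bound the crossing terms under four moments, with no independence or concentration assumption (Lemma 3.2). **[C2]** We determine the model-free minimax rate for $\sigma^2$ and for one coefficient on both sides of the threshold $D=n$ (Section 3), and attain it in polynomial time (Section 4.4). **[C3]** We compute the exact asymptotic variance of our estimator below the threshold (Section 4.1) and extend sandwich asymptotics to all $d=o(n)$ (Section 4.2). **[C4]** We prove the agnostic, non-isotropic analog of the sublinear guarantee of Kong and Valiant (Section 4.3).

## 2 ENSEMBLES OF PATH STATISTICS

We observe independent copies $w_1,\dots,w_n$ of $w=(y,x)\sim P$. Let $\Sigma=\mathbb E[xx^\top]$ and $g=\mathbb E[xy]$. Moments are uncentered, so an intercept may be one of the features. We take $\Sigma$ to be invertible, restricting to its range if necessary, and write
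$$\beta=\Sigma^{-1}g,\qquad \varepsilon=y-\langle\beta,x\rangle,\qquad \xi=\Sigma^{-1/2}x,\qquad h=\Sigma^{-1/2}g .$$
Then $\sigma^2=\mathbb E\varepsilon^2=\mathbb Ey^2-\|h\|^2$. The residual $\varepsilon$ satisfies $\mathbb E[\varepsilon x]=0$, but it may otherwise depend on $x$ in any way.

Let $(n)_k=n(n-1)\cdots(n-k+1)$. The *path statistic*
$$\widehat m_j=\frac1{(n)_{j+2}}\sum_{i_0,\dots,i_{j+1}\ \text{distinct}} y_{i_0}\langle x_{i_0},x_{i_1}\rangle\cdots\langle x_{i_j},x_{i_{j+1}}\rangle\,y_{i_{j+1}}$$
is unbiased for $g^\top\Sigma^jg$. Kong and Valiant (2018) sum the same products over increasing index sequences, and similar kernels appear in higher-order influence functions. For a real polynomial $q(t)=\sum_{j=0}^{K-2}q_jt^j$, with $K\ge2$, define
$$\widehat\sigma_q^2=\frac1n\sum_{i=1}^ny_i^2-\sum_{j=0}^{K-2}q_j\widehat m_j .$$
This estimator is the average of its own values on all subsamples of size $K$.

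## 3 ESTIMATION RISK

The bias depends only on how well $q(t)$ approximates $1/t$:
$$\mathbb E\widehat\sigma^2_q-\sigma^2=h^\top\big(I-\Sigma q(\Sigma)\big)h. \tag{1}$$

To describe the variance, let $\eta$ be a complex linear form in $w$ and let $A$ be a complex symmetric $d\times d$ matrix. Put
$$a_i=\eta(w_i)\xi_i-\mathbb E[\eta\xi],\qquad B_i=\xi_i\xi_i^\top-I .$$
For $k\ge2$, define the *chain*
$$T^{\eta,A}(w_1,\dots,w_k)=a_1^\top AB_2A\cdots B_{k-1}Aa_k .$$
For $k=1$, set $T^{\eta,A}(w_1)=\eta(w_1)^2-\mathbb E\eta^2$.

Fix a circle $\mathcal C$, with real center and radius $r$, that encloses the spectrum of $\Sigma$. Define
$$A_z=\Sigma(zI-\Sigma)^{-1},\qquad \eta_z=y+\xi^\top A_zh,\qquad F_k=\frac1{2\pi i}\oint_{\mathcal C}q(z)\,T^{\eta_z,A_z}(w_1,\dots,w_k)\,dz. \tag{2}$$
Let $U_k$ be the average of $F_k$ over ordered $k$-tuples of distinct examples. Appendix C shows that the Hoeffding (1948) decomposition of the estimator is
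$$\widehat\sigma_q^2-\mathbb E\widehat\sigma_q^2=\frac1n\sum_{i=1}^n(y_i^2-\mathbb Ey^2)-\sum_{k=1}^KU_k. \tag{3}$$
The $U_k$ are uncorrelated, and
$$\mathbb EU_k^2=\frac1{(n)_k}\sum_{\pi\in S_k}\mathbb E\big[F_k(w_1,\dots,w_k)\,F_k(w_{\pi(1)},\dots,w_{\pi(k)})\big]. \tag{4}$$
We control these terms with one assumption.

**Assumption 3.1 (bounded kurtosis).** For all $u\in\mathbb R^{d+1}$, $\ \mathbb E\langle u,w\rangle^4\le L\,(\mathbb E\langle u,w\rangle^2)^2<\infty$.

Write $D(P)=\|\mathbb E[\|\xi\|^2\xi\xi^\top]\|$. Taking a trace and using Cauchy–Schwarz gives
$$d\le D(P)\le\min\Big\{Ld,\ d+\sqrt{L\operatorname{Var}\|\xi\|^2}\Big\}.$$
Thus $D(P)\sim d$ whenever $\|\xi\|^2/d\to1$ in mean square. For centered Gaussian features, $D(P)=d+2$.

Call $j\in\{1,\dots,k-1\}$ a *break* of $\pi$ if $j$ and $j+1$ are not neighbors in the list $(\pi(1),\dots,\pi(k))$. Only the identity and the reversal have no breaks. The next lemma says that every break saves a power of the dimension.

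**Lemma 3.2 (crossings).** *Suppose that Assumption 3.1 holds, $D\ge D(P)$, and $k\ge2$. Let $\eta,\eta'$ have $L^2$ norm at most $1$, and let $A,A'$ have operator norm at most $1$. If $\pi$ has $b$ breaks, then*
$$\Big|\mathbb E\big[T^{\eta,A}(w_1,\dots,w_k)\,T^{\eta',A'}(w_{\pi(1)},\dots,w_{\pi(k)})\big]\Big|\le(2L)^{2b+2}D^{\,k-1-b/8}.$$

Summing over $\pi$ gives a variance bound with no factorial. Let $\|q\|$ denote the root mean square of $|q|$ on $\mathcal C$.

**Lemma 3.3 (variance).** *Suppose that Assumption 3.1 holds, $\mathbb Ey^2\le1$, $D\ge D(P)$, $K^2\le n$, and $32L^2K^2\le D^{1/8}$.*

*(a) If $\|A_z\|\le\alpha$ on $\mathcal C$, then for $1\le k\le K$,*
$$\mathbb EU_k^2\le\frac{32L^2(1+\alpha)^4r^2\|q\|^2}{n}\Big(\frac{\alpha^2D}{n}\Big)^{k-1}.$$

*(b) If $\Sigma\preceq I$, $D=\gamma n$ with $\gamma>1$, and $\mathcal C=\{|z-1|=\sqrt\gamma\}$, then*
$$\sum_{k=1}^K\mathbb EU_k^2\le\frac{300L^2\gamma\,\|q\|^2}{(1-\gamma^{-1/2})^2\,n}.$$

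The lemma explains the threshold. The circle has to enclose a disc of radius $\lambda\sqrt{D/n}$ around each eigenvalue $\lambda$. If $D<n$, it can do so while avoiding the pole of $1/z$. If $D>n$, it cannot, and a smaller bias requires a larger $\|q\|$.

**Assumption 3.4 (scale).** $\ \kappa^{-1}I\preceq\Sigma\preceq I$ and $\mathbb Ey^2\le1$.

Let $\mathcal P$ be the class of laws on $\mathbb R^{d+1}$ that satisfy Assumptions 3.1 and 3.4 and have $D(P)\le\gamma n$. For $\gamma<1$, set $\omega=1$. For $\gamma>1$, set
$$s_\pm=(\sqrt\gamma\pm1)^2,\qquad\lambda_*=\frac{\gamma}{\kappa-1}-\frac1\kappa,\qquad p_*(s)=(s+\lambda_*)(s_--s)(s_+-s),$$
$$\omega=\int_{-\lambda_*}^{0}\frac{ds}{\sqrt{p_*(s)}}\Bigg/\int_{-\lambda_*}^{s_-}\frac{ds}{\sqrt{p_*(s)}}\ \in(0,1). \tag{5}$$

**Theorem 3.5 (minimax rate).** *Fix $L\ge3$, $\kappa>1$, and $\gamma>0$ with $\gamma\neq1$. There are constants $c,C>0$, depending only on these parameters, such that the following hold for $n\ge C$.*

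*(a) There is a polynomial $q$ of degree at most $C\log n$, depending only on $(n,\gamma,\kappa)$, such that for every $d$,*
$$\sup_{P\in\mathcal P}\mathbb E(\widehat\sigma_q^2-\sigma^2)^2\le Cn^{-\omega}.$$

*(b) If $3\gamma n/L\le d+2\le\gamma n$, then every estimator $\widehat\sigma^2$ satisfies*
$$\sup_{P\in\mathcal P}\Pr\big(|\widehat\sigma^2-\sigma^2|\ge cn^{-\omega/2}\big)\ge\tfrac14 .$$

For well-conditioned features whose whitened norm concentrates, the parametric rate therefore holds up to $d=0.99n$, whatever the dependence among the coordinates and the label. For general features the threshold depends on $D$ rather than $d$: when $L$ is large, part (b) rules out the parametric rate even though $d$ is a small fraction of $n$.

Now add a scalar feature $v$. Let $\theta$ be its coefficient in the best linear predictor of $y$ from $(v,x)$, and let $\widetilde v$ be the residual of $v$ on $x$.

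**Corollary 3.6 (one coefficient).** *Consider the laws of $(y,v,x)$ that satisfy Assumption 3.1 jointly, with the law of $(y,x)$ in $\mathcal P$, $\mathbb Ev^2\le1$, and $\mathbb E\widetilde v^2\ge1/4$. Over this class, both bounds of Theorem 3.5 hold for the estimation of $\theta$.*

All proofs are in the appendices.

## 4 DISCUSSION

### 4.1 The Variance Below the Threshold

Because the crossing terms vanish, the remaining terms can be summed exactly. Let $M=\mathbb E[\varepsilon^2\xi\xi^\top]$, and define the linear map $\mathcal S(X)=\mathbb E[B_1XB_1]$ on $d\times d$ matrices.

**Proposition 4.1.** *For $\gamma<1$, the estimator of Theorem 3.5 has bias at most $1/n$. Uniformly over $\mathcal P$,*
$$n\operatorname{Var}(\widehat\sigma_q^2)=\operatorname{Var}(\varepsilon^2)+\frac2n\operatorname{tr}\Big[M\,\big(\mathrm{Id}-\mathcal S/n\big)^{-1}(M)\Big]+o(1).$$

For centered Gaussian data, $M=\sigma^2I$ and $\mathcal S(I)=(d+1)I$. The right side is then $2\sigma^4/(1-d/n)+o(1)$, as it is for $\mathrm{RSS}/(n-d)$. So the estimator loses nothing against least squares, to first order, when the Gaussian model is true.

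### 4.2 Arbitrary Covariance and Sandwich Asymptotics

If $d$ is a small multiple of $n$, a pilot sample can precondition the features, and Assumption 3.4 is not needed.

**Theorem 4.2.** *For each $L$ there are constants $c,C>0$ and an estimator $\widehat\sigma^2$ with the following property. Let $n\ge C$, $d\le cn$, and $m=\max\{d,\sqrt n\}$. Under Assumption 3.1, there is an event $\mathcal E$ of probability at least $1-e^{-m}$ such that*
$$\mathbb E\Big[\Big(\widehat\sigma^2-\frac1n\sum_{i=1}^n\varepsilon_i^2\Big)^2\mathbf 1_{\mathcal E}\Big]\le C\,(\mathbb Ey^2)^2\,\frac{m}{n^2}.$$
*In the setting of Corollary 3.6, with the conditions on $\Sigma$ and $D(P)$ replaced by $d=o(n)$, there is an estimator with*
$$\sqrt n\,(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\widetilde v_i(\varepsilon_i-\theta\widetilde v_i)}{\mathbb E\widetilde v^2}+o_P(1).$$

The last display is the fixed-dimension expansion of least squares. If the summands have variance bounded away from zero and satisfy the Lindeberg condition, it gives asymptotic normality with the sandwich variance.

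### 4.3 Sublinear Sample Sizes

The aspect ratio in Lemma 3.3(b) need not stay bounded. This answers the question of Kong and Valiant (2018).

**Corollary 4.3.** *Suppose that Assumption 3.1 holds, $\Sigma\preceq I$, $\mathbb Ey^2\le1$, $n\le d$, and $32L^2K^2\le n^{1/8}$. There is a polynomial $q$, depending only on $K$, such that*
$$\sqrt{\mathbb E(\widehat\sigma_q^2-\sigma^2)^2}\le\frac{\|\beta\|^2}{K^2}+CL\,(12\sqrt L)^{K-1}\,\frac{d^{(K-1)/2}}{n^{K/2}},$$
*where $C$ is universal. If also $\Sigma\succeq\kappa^{-1}I$, a polynomial depending on $(K,\kappa)$ replaces the first term by $2e^{-2(K-1)/\sqrt\kappa}$.*

For a fixed accuracy $\epsilon$, it follows that $O(d^{1-1/K})$ examples suffice. We may take $K=O(\epsilon^{-1/2})$ if $\|\beta\|\le1$, and $K=O(\sqrt\kappa\log(1/\epsilon))$ in the well-conditioned case. These are the sample sizes that Kong and Valiant obtain under their model. Their factor $K^{O(K)}$ also improves to an exponential.

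### 4.4 Computation

The complete average can be replaced by a finite ensemble using color coding (Alon et al., 1995; Hopkins and Steurer, 2017). To form one *member*, draw $K$ disjoint blocks of $\lfloor n/K\rfloor$ examples uniformly at random. Then average $\widehat\sigma_q^2$ over the subsamples that contain one example from each block.

**Proposition 4.4.** *If $K^2\le n$, the average of $\lceil e^K\rceil$ independently drawn members has the same mean as $\widehat\sigma_q^2$ and at most five times its variance. Given $q$, it can be computed in $O(n^2d+(2e)^Kn^2)$ arithmetic operations.*

For $K=O(\log n)$, this is polynomial time.

## 5 FUTURE DIRECTIONS

### 5.1 The Critical Case and Adaptation

Since $\omega\to1$ as $\gamma\downarrow1$, the rate at $\gamma=1$ is $n^{-1/2+o(1)}$. We have not determined its exact order. Theorem 3.5 also uses known bounds on the spectrum. Theorem 4.2 removes them only for $d\le cn$, and we do not claim that its pilot step runs in polynomial time. An estimator that needs no spectral bounds for any $\gamma<1$ would be valuable.

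### 5.2 Limit Laws and Localized Features

Proposition 4.1 identifies the variance at a fixed $\gamma\in(0,1)$, but we have not proved a central limit theorem there. It would also be useful to know how fast $L$ may grow. Histogram features have kurtosis of order $d$, at which point Lemma 3.2 gives no saving. Localized features of this kind arise in nonparametric variance estimation under rough designs (Aronow and Lopatto, 2026).

## A USEFUL LEMMAS

Both lemmas in this section are proved in Appendix F.

**Lemma A.1 (one example).** *Suppose that Assumption 3.1 holds. Let $\ell$ of $Z_1,\dots,Z_4$ equal the vector $\xi$, and let the others be complex linear forms in $w$ of $L^2$ norm at most $1$. Consider the tensor with $\ell$ indices*
$$\mathbb E[Z_1\otimes Z_2\otimes Z_3\otimes Z_4]-\mathbb E[Z_1\otimes Z_2]\otimes\mathbb E[Z_3\otimes Z_4].$$
*View it as a linear map by declaring some indices inputs and the rest outputs. Its operator norm is at most*

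*(a) $2Ld^{\ell/4}$ in every case;*

*(b) $2Ld^{(\ell-1)/4}$ if there is exactly one input or exactly one output;*

*(c) $D(P)$ if $\ell=4$ and the inputs are one of the first two indices and one of the last two.*

For $\gamma>1$, let $\mathcal I=[s_-,s_+]$ and $\mathcal J=[-\infty,-\lambda_*]$. Let $\omega(s)$ be the continuous function on the Riemann sphere that equals $1$ on $\mathcal I$, equals $0$ on $\mathcal J$, and is harmonic elsewhere. It is a constant multiple of $\operatorname{Re}\int_{-\lambda_*}^sp_*^{-1/2}$, since the integrand is purely imaginary on both slits. Hence $\omega(0)$ is the number $\omega$ in (5), and $1-\omega(s)\le C\operatorname{dist}(s,\mathcal I)^{1/2}$.

**Lemma A.2 (extremal functions).** *There is $C=C(\gamma,\kappa)$ such that for every $n\ge2$ there are functions $\Phi$, analytic off $\mathcal I$, and $\Psi$, analytic off $\mathcal J$, that commute with complex conjugation and satisfy*
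$$n^{\omega(s)/2}-C\le|\Phi(s)|\le Cn^{\omega(s)/2},\qquad n^{(1-\omega(s))/2}-C\le|\Psi(s)|\le Cn^{(1-\omega(s))/2}.$$

## B PROOF OF LEMMA 3.2 (CROSSINGS)

Form a multigraph on $\{1,\dots,k\}$ from the edges of the two paths $(1,\dots,k)$ and $(\pi(1),\dots,\pi(k))$. Every degree $\ell_j$ lies in $\{2,3,4\}$, and $\sum_j\ell_j=4(k-1)$.

Expand both chains in coordinates and use the independence of the examples. The expectation becomes the contraction of a tensor network on this graph. Each edge carries $A$ or $A'$. Vertex $j$ carries a tensor as in Lemma A.1 with $\ell=\ell_j$. There, $Z_1,Z_2$ come from the first chain, $Z_3,Z_4$ come from the second, and a linear form appears where a chain ends.

Choose any total order of the vertices, and direct each edge from its earlier endpoint to its later one. The contraction is then a composition of linear maps from $\mathbb C$ to $\mathbb C$. Each vertex maps its incoming indices to its outgoing indices and acts as the identity on the other open indices. The edge matrices are contractions. So the modulus of the expectation is at most the product of the operator norms of the vertex tensors.

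We now choose the order. Select $\lceil b/2\rceil$ breaks $j$ of the same parity, so that the pairs $\{j,j+1\}$ are disjoint. Starting from the natural order, we may swap any of these pairs. The vertices of such a pair are joined by exactly one edge, and a swap reverses that edge and no other.

The two choices therefore give vertex $j$ two consecutive in-degrees in $\{0,\dots,\ell_j\}$. Since $2\le\ell_j\le4$, one of them is $1$ or $\ell_j-1$. Make that choice for every selected break. Lemma A.1(b) then applies to at least $b/2$ vertices.

Call $j\notin\{1,k\}$ *regular* if neither $j-1$ nor $j$ is a break. A regular vertex is not moved. It receives one edge of each path from $j-1$ and sends one edge of each path to $j+1$. By Lemma A.1(c), its norm is at most $D=D^{\ell_j/4}$.

At most $2b+2$ vertices are not regular. Since $d\le D$, each has norm at most $2LD^{\ell_j/4}$, and at least $b/2$ of them save a further factor $D^{-1/4}$. The product is at most $(2L)^{2b+2}D^{k-1-b/8}$. ∎

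## C PROOF OF LEMMA 3.3 (VARIANCE)

### C.1 Derivation of Equations (3) and (4)

Let $\Gamma=\mathbb E[ww^\top]$ and $\Delta_i=w_iw_i^\top-\Gamma$. Regard $f(\Gamma)=g^\top q(\Sigma)g$ as a polynomial in $\Gamma$.

Every path product is multilinear in the matrices $w_iw_i^\top=\Gamma+\Delta_i$. Expand $\sum_jq_j\widehat m_j$ and collect the terms containing $k$ of the $\Delta_i$. They form the average, over ordered distinct tuples, of a $k$-linear form whose diagonal is the degree-$k$ Taylor term of $f$ at $\Gamma$. This average depends only on the symmetrization of the form, and hence only on its diagonal.

To find the Taylor terms, let $\rho_z(\Gamma)=\Gamma_{yy}+g^\top(zI-\Sigma)^{-1}g$, so that $f=\frac1{2\pi i}\oint q(z)\rho_z\,dz$. The quantity $\rho_z(\Gamma)$ is the stationary value of $u^\top\Gamma u-z\,u_x^\top u_x$ over vectors $u=(1,u_x)$. It is attained at $u_z=(1,(zI-\Sigma)^{-1}g)$. With $R_z=\operatorname{diag}(0,(zI-\Sigma)^{-1})$, completing the square gives, for small symmetric $\Delta$,
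$$\rho_z(\Gamma+\Delta)=\rho_z(\Gamma)+\sum_{k\ge1}u_z^\top\Delta(R_z\Delta)^{k-1}u_z .$$

Let $Q=(0,\Sigma^{-1/2})$. Then $R_z=Q^\top A_zQ$, $Qw=\xi$, and $u_z^\top w=\eta_z$. Therefore
$$u_z^\top\Delta_1R_z\Delta_2\cdots R_z\Delta_ku_z=T^{\eta_z,A_z}(w_1,\dots,w_k),$$
which proves (3). The kernel $F_k$ is real and has mean zero in each argument. Terms with different index sets are thus uncorrelated, which proves (4).

### C.2 Part (a)

We have $\|\eta_z\|_{L^2}\le1+\alpha$. Put $N_q=(1+\alpha)^4r^2\|q\|^2$. For $k=1$, Assumption 3.1 gives $\mathbb EU_1^2\le LN_q/n$.

Let $k\ge2$. By (2) and Lemma 3.2, a term of (4) with $b$ breaks has modulus at most
$$N_q(\alpha^2D)^{k-1}(2L)^{2b+2}D^{-b/8}.$$
A permutation is determined by its breaks together with the order and directions of the resulting $b+1$ intervals. So at most $\binom{k-1}{b}(b+1)!\,2^{b+1}\le2(4k)^b$ permutations have $b$ breaks. The hypothesis on $K$ gives
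$$\sum_{b\ge1}2(4k)^b(2L)^{2b+2}D^{-b/8}\le256L^4kD^{-1/8}\le\frac{8L^2}{K}. \tag{6}$$

Chains are invariant under reversal, so the two permutations without breaks each contribute $\mathbb EF_k^2$. Also $(n)_k\ge n^k/2$. Hence
$$\mathbb EU_k^2\le\frac{4\,\mathbb EF_k^2}{n^k}+\frac{16L^2N_q}{Kn}\Big(\frac{\alpha^2D}{n}\Big)^{k-1}. \tag{7}$$
The case $b=0$ gives $\mathbb EF_k^2\le4L^2N_q(\alpha^2D)^{k-1}$, and (a) follows.

### C.3 Part (b)

Here $r=\sqrt\gamma$. For $z\in\mathcal C$ and $\lambda\in[0,1]$, we have $|z-\lambda|\ge r-1+\lambda\ge r\lambda$. So we may take $\alpha=1/r$, and then $\alpha^2D=n$ and $N_q\le16\gamma\|q\|^2$. The term $k=1$ and the second terms of (7) sum to at most $272L^2\gamma\|q\|^2/n$. It remains to prove
$$\sum_{k\ge2}n^{1-k}\,\mathbb EF_k^2\le\frac{4L^2\gamma\|q\|^2}{(1-1/r)^2}. \tag{8}$$
We adapt the telescoping proof of Littlewood's subordination inequality.

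Let $\zeta=r/(z-1)$. Then
$$A_z=\sum_{m\ge1}\zeta^mr^{-m}\Sigma(\Sigma-I)^{m-1},$$
so $\eta_z=\sum_{m\ge0}\zeta^m\eta^{(m)}$ with $\|\eta^{(m)}\|_{L^2}\le r^{-m}$. Write $a_i(z)$ and $a_i^{(m)}$ for the end vectors built from $\eta_z$ and $\eta^{(m)}$. For fixed $m$, set
$$G_1=\zeta^mq(z)a_1(z),\qquad G_{j+1}=B_{j+1}A_zG_j,\qquad F_k^{(m)}=\frac1{2\pi i}\oint\big(a_k^{(m)}\big)^\top A_zG_{k-1}\,dz .$$
Then $F_k=\sum_mF_k^{(m)}$.

For a random vector function $G$ on $\mathcal C$, let $\|G\|_*^2$ be the average of $\mathbb E\|G(z)\|^2$ over the circle. Let $\Pi$ be the orthogonal projection onto the nonpositive powers of $\zeta$, and set $H_j=\Pi G_j$. Since $\mathbb E[|\eta_z|^2\|\xi\|^2]\le4Ld$, we have $\|H_1\|_*^2\le4LD\|q\|^2$.

The function $A_z(G_j-H_j)$ contains only powers $\zeta^l$ with $l\ge2$. So it is annihilated by $\Pi$ and by the contour integral. In particular, $H_{j+1}=B_{j+1}\Pi(A_zH_j)$. Let $e_j=\|(\mathrm{Id}-\Pi)(A_zH_j)\|_*^2$. Independence and $\mathbb EB_{j+1}^2\preceq DI$ give
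$$\|H_{j+1}\|_*^2\le D\big(\|A_zH_j\|_*^2-e_j\big)\le n\|H_j\|_*^2-De_j .$$
Dividing by $n^j$ and summing yields $\sum_{j\ge1}n^{-j}e_j\le4L\|q\|^2$.

The contour integral extracts $r$ times the coefficient of $\zeta$. Moreover, $\mathbb E|(a_k^{(m)})^\top u|^2\le Lr^{-2m}\|u\|^2$ for every fixed $u$. Therefore $\mathbb E|F_k^{(m)}|^2\le Lr^{2-2m}e_{k-1}$, and
$$\sum_{k\ge2}n^{1-k}\,\mathbb E|F_k^{(m)}|^2\le4L^2\gamma\,r^{-2m}\|q\|^2 .$$
Minkowski's inequality over $m$ gives (8). ∎

## D PROOF OF THEOREM 3.5 AND COROLLARY 3.6

Constants may depend on $(L,\kappa,\gamma)$, and $n$ is large. For the upper bounds we take $D=\gamma n$ and $K=\lceil C\log n\rceil$, so Lemma 3.3 applies. The first sum in (3) has variance at most $L/n$.

### D.1 Upper Bound for $\gamma<1$

Let $\gamma'=(1+\gamma)/2$, and let $\mathcal C$ have diameter $[(1-\sqrt{\gamma'})/\kappa,\ 1+\sqrt{\gamma'}]$. Its closed disc excludes $0$. It also contains the disc of radius $\sqrt{\gamma'}\lambda$ about each $\lambda\in[1/\kappa,1]$, so we may take $\alpha^2=1/\gamma'$.

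Let $q$ be the Taylor polynomial of $1/z$ about the center, with $K$ large enough that $|q(z)-1/z|\le1/n$ on the disc. By (1), the bias is at most $1/n$. Lemma 3.3(a) bounds the variance by $Cn^{-1}\sum_{k\ge1}(\gamma/\gamma')^{k-1}$, which is $O(1/n)$.

### D.2 Upper Bound for $\gamma>1$

The Joukowski map
$$s(z)=1+\gamma+(z-1)+\frac{\gamma}{z-1}$$
sends the disc $|z-1|<\sqrt\gamma$ conformally onto the complement of $\mathcal I$. It sends $0$ to $0$ and $[1/\kappa,1]$ onto $\mathcal J$. With $\Phi$ from Lemma A.2, the function
$$q_\infty(z)=\frac1z\Big(1-\frac{\Phi(s(z))}{\Phi(0)}\Big)$$
is analytic in the disc. By the maximum principle, it is bounded there by $Cn^{(1-\omega)/2}$. It also satisfies $|1-\lambda q_\infty(\lambda)|\le Cn^{-\omega/2}$ for $\lambda\in[1/\kappa,1]$.

Let $q$ be its Taylor polynomial about $1$. Since $\sqrt\gamma>1$, Cauchy's estimates show that degree $C\log n$ suffices for $|q-q_\infty|\le1/n$ on $[0,1]$. Parseval's identity gives $\|q\|\le Cn^{(1-\omega)/2}$ on the boundary circle. By (1) and Lemma 3.3(b), the squared bias and the variance are both $O(n^{-\omega})$.

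### D.3 Lower Bound

For $\gamma<1$, take $x$ standard Gaussian and $y$ an independent centered Gaussian with variance $1$ or $1-c/\sqrt n$. The usual two-point argument applies. From now on, $\gamma>1$.

**Step 1: thinning.** Let $\tau=\gamma n/(d+2)\in[1,L/3]$. Given a centered Gaussian vector $(y,x)$, multiply it by $\sqrt\tau$ with probability $1/\tau$ and by $0$ otherwise. This preserves all second moments. The new law has kurtosis $3\tau\le L$ and $D(P)=\tau(d+2)=\gamma n$.

With probability $1-o(1)$, a sample of size $n$ from the new law can be simulated from $N=\lceil n/\tau+n^{2/3}\rceil$ Gaussian examples. It thus suffices to treat $N$ Gaussian examples under Assumption 3.4. Note that $N\asymp n$ and $d/N=\gamma+O(N^{-1/3})$.

**Step 2: two rational functions.** Let $\delta=N^{-1/5}$ and $\lambda_0=\lambda_*+\delta$. Let $\mathcal I_\delta=[s_--\delta,s_++\delta]$. With $\Psi$ from Lemma A.2, define
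$$\psi(s)=\frac{\Psi(s+\delta)}{\sqrt n\,\sqrt{s+\lambda_0}} .$$
Since $\sqrt\delta\log n\to0$, we have $|\psi|\le Cn^{-1/2}$ on $\mathcal I_\delta$ and $|\psi(0)|\ge cn^{-\omega/2}$.

Off the slit $(-\infty,-\lambda_0]$, the function $\psi$ is analytic and $|\psi(s)|\le C|s+\lambda_0|^{-1/2}$. Cauchy's formula around the slit gives
$$\psi(s)=\int_{\lambda_0}^\infty\frac{\lambda}{\lambda+s}\,d\nu(\lambda),$$
where $\nu$ is a real measure with density bounded in modulus by $C\lambda^{-1}(\lambda-\lambda_0)^{-1/2}$. In particular, $\nu$ has total variation at most $C$.

By Richter (1957), the integrals of $l$ integrable functions against a finite positive measure can be matched by a positive measure with at most $l$ atoms. Apply this to the positive and negative parts of $c_0\nu$, where $c_0$ is a small constant. Use the functions $1$ and $\lambda/(\lambda+s_0)^{j+1}$ for $0\le j\le C\log n$, with $s_0=s_++1$. The expansion
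$$\frac\lambda{\lambda+s}=\sum_{j\ge0}\frac{\lambda\,(s_0-s)^j}{(\lambda+s_0)^{j+1}}$$
converges geometrically, uniformly over $s\in[0,s_0]$ and $\lambda\ge\lambda_*$. So the integrals of $\lambda/(\lambda+s)$ change by at most $1/n$.

We obtain nodes $\lambda_1,\dots,\lambda_k\ge\lambda_0$ with $k\le C\log n$, and vectors $b^\pm\in\mathbb R^k$ with $\|b^\pm\|^2\le1/2$. The functions
$$\phi_\pm(s)=1-\sum_{j=1}^k(b_j^\pm)^2\frac{\lambda_j}{\lambda_j+s}$$
satisfy
$$\sup_{\mathcal I_\delta}|\phi_+-\phi_-|\le\frac1{4\sqrt N},\qquad|\phi_+(0)-\phi_-(0)|\ge cn^{-\omega/2}. \tag{9}$$

**Step 3: two priors.** Draw $V\in\mathbb R^{d\times k}$, with columns $V_j$, from the density proportional to
$$\det(I+VV^\top)^{-N/2}\exp\Big(-\frac N2\sum_j\lambda_j\|V_j\|^2\Big).$$
Under hypothesis $\pm$, use the Gaussian linear model with
$$\Sigma=(I+VV^\top)^{-1},\qquad\beta=Vb^\pm,\qquad\sigma^2=1-\|b^\pm\|^2=\phi_\pm(0).$$
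Then $\Sigma\preceq I$. Also $\mathbb Ey^2\le1$, because $V^\top\Sigma V\preceq I$.

Let $X$ be the $N\times d$ data matrix, and let $W=XX^\top/N$. The determinant in the prior cancels the one in the likelihood. Under both hypotheses, $(V,X)$ therefore has density proportional to
$$\exp\Big(-\frac12\|X\|_F^2-\frac12\sum_jV_j^\top(X^\top X+N\lambda_jI)V_j\Big).$$
Given $X$, the columns $V_j$ are independent $\mathcal N(0,(X^\top X+N\lambda_jI)^{-1})$ vectors. Hence the label vector has conditional law $\mathcal N(0,\phi_\pm(W))$.

Let $P_0$ be the law of a standard Gaussian matrix. The marginal density of $X$ with respect to $P_0$ is $e^{-\Lambda}/\mathbb E_0e^{-\Lambda}$, where $\Lambda=\sum_j\frac12\log\det(W+\lambda_jI)$. Each summand has gradient $N^{-1}(W+\lambda_jI)^{-1}X$, whose squared Frobenius norm is at most $1/(4\lambda_j)$. So $\Lambda$ is $Ck$-Lipschitz.

By Jensen's inequality and Gaussian concentration, this density has second moment at most $e^{Ck^2}$. By Cauchy–Schwarz, any event of $P_0$-probability $O(e^{-c\sqrt N})$ has probability $o(1)$ under both hypotheses.

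Under $P_0$, all singular values of $X$ lie within $\sqrt N+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=N^{1/4}$. Under both hypotheses, the spectrum of $W$ then lies in $\mathcal I_\delta$ with probability $1-o(1)$.

**Step 4: the condition number.** Let $G=(X^\top X+N\lambda_0I)^{-1}$ and $t=\operatorname{tr}G$. The variable $t$ lies between two positive constants and is $(C/N)$-Lipschitz in $X$. Gaussian integration by parts gives
$$\mathbb E_0\operatorname{tr}(XGX^\top)=\mathbb E_0\big[Nt-t\operatorname{tr}(XGX^\top)-\operatorname{tr}(XG^2X^\top)\big].$$
Here $\operatorname{tr}(XGX^\top)=d-N\lambda_0t$ and $0\le\operatorname{tr}(XG^2X^\top)\le t$. Since $\operatorname{Var}_0t=O(N^{-2})$, the mean $\bar t=\mathbb E_0t$ satisfies
$$\frac\gamma{\bar t}-\frac1{1+\bar t}=\lambda_0+O(N^{-1/3}).$$
The left side is smooth and decreasing in $\bar t$, and it equals $\lambda_*$ at $\kappa-1$. Hence $\bar t\le\kappa-1-c\delta$. By Gaussian concentration and Step 3, $t\le\bar t+N^{-1/2}$ with probability $1-o(1)$.

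Given $X$, the mean of $V^\top V$ is diagonal with entries at most $t$, and each entry has variance $O(1/N)$. So $\|V^\top V\|\le t+O_P(k/\sqrt N)$, which is at most $\kappa-1$ with probability $1-o(1)$. On this event, $\Sigma\succeq\kappa^{-1}I$.

**Step 5: conclusion.** Suppose that the spectrum of $W$ lies in $\mathcal I_\delta$. By (9) and $\phi_\pm\ge1/2$, the Kullback–Leibler divergence between the laws $\mathcal N(0,\phi_\pm(W))$ is at most $1/8$. The law of $X$ is the same under both hypotheses. By Pinsker's inequality, the two data distributions are within $1/4+o(1)$ in total variation.

Every test therefore errs with probability at least $3/8-o(1)$ under one of the hypotheses. The two values of $\sigma^2$ differ by at least $cn^{-\omega/2}$, and both priors satisfy Assumption 3.4 with probability $1-o(1)$. Part (b) follows. ∎

### D.4 Proof of Corollary 3.6

Write $\sigma^2[u]$ for the error of the best linear predictor of a variable $u$ from $x$. Then
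$$\theta=\frac{\mathbb E[\varepsilon\widetilde v]}{\mathbb E\widetilde v^2}=\frac{\sigma^2[(y+v)/2]-\sigma^2[(y-v)/2]}{\sigma^2[v]},\qquad|\theta|\le2. \tag{10}$$
Estimate the three terms using Theorem 3.5(a), and raise the estimated denominator to $1/8$ if it is smaller. The error of the ratio is at most a constant times the sum of the three errors.

For the lower bound, let $(y',x)$ be a Gaussian example from Appendix D.3. Before any thinning, draw an independent standard normal $y$ and set $v=(y'+y)/\sqrt2$. Then $\mathbb Ev^2\le1$, $\mathbb E\widetilde v^2\ge1/2$, and $\theta=\sqrt2/(1+\sigma^2[y'])$. The two hypotheses thus separate $\theta$ by order $n^{-\omega/2}$. ∎

## E PROOFS OF DISCUSSION RESULTS

### E.1 Proof of Proposition 4.1

Use the circle and polynomial of Appendix D.1. Define $F_k^0$ by (2) with $1/z$ in place of $q(z)$. The bounds of Appendix C.2 give
$$\mathbb E(F_k^0)^2\le C(D/\gamma')^{k-1},\qquad\mathbb E(F_k-F_k^0)^2\le Cn^{-2}(D/\gamma')^{k-1}. \tag{11}$$

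Expand the contour to infinity. It crosses only the pole at $0$, where $A_0=-I$ and $\eta_0=\varepsilon$. Infinity contributes only when $k=1$. Hence
$$F_1^0=(y_1^2-\mathbb Ey^2)-(\varepsilon_1^2-\sigma^2),\qquad F_k^0=-T^{\varepsilon,-I}\quad(k\ge2). \tag{12}$$
Since $\mathbb E[\varepsilon\xi]=0$, integrating out one example at a time gives $\mathbb E(F_k^0)^2=\operatorname{tr}[M\mathcal S^{k-2}(M)]$ for $k\ge2$.

By (6), permutations with breaks contribute $O(D^{-1/8})$ to $n\operatorname{Var}(\widehat\sigma_q^2)$. Also $(n)_k=(1+o(1))n^k$ uniformly over $k\le K$. Equations (3), (4), (11), and (12) now give
$$n\operatorname{Var}(\widehat\sigma_q^2)=\operatorname{Var}(\varepsilon^2)+2\sum_{k=2}^Kn^{1-k}\operatorname{tr}[M\mathcal S^{k-2}(M)]+o(1).$$
By Lemma A.1(c), $\|\mathcal S\|\le\gamma n$. The infinite series thus converges to the stated expression, and (11) shows that its tail beyond $K$ is $o(1)$. ∎

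### E.2 Proof of Theorem 4.2

Our estimator will be homogeneous of degree two in the labels, so assume $\mathbb Ey^2=1$. Reserve $n_0=\lceil CL^2m\rceil\le n/2$ examples as a pilot sample. Call a matrix $S\succ0$ *admissible* if, for every $u\ne0$:

- the pilot frequency of $\{\langle u,x\rangle^2\ge u^\top Su/2\}$ is at least $3/(16L)$;
- the pilot frequency of $\{\langle u,x\rangle^2\ge16L\,u^\top Su\}$ is at most $2/(16L)$.

For $S=\Sigma$, the true probabilities are at least $4/(16L)$ and at most $1/(16L)$, by the Paley–Zygmund and Markov inequalities. These sets are unions of two halfspaces, a class of VC dimension $O(d)$. So the event $\mathcal E$ that $\Sigma$ is admissible has probability at least $1-e^{-m}$.

Comparing frequencies shows that any two admissible matrices satisfy $S\preceq32LS'$. Choose an admissible $S$, or output zero if there is none. On the remaining $n_1=n-n_0$ examples, replace $x$ by $(32LS)^{-1/2}x$. This leaves $\varepsilon$, $L$, and $D(P)$ unchanged. On $\mathcal E$, Assumption 3.4 now holds with $\kappa=(32L)^2$.

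Use the circle and polynomial of Appendix D.1 with $\gamma'=1/2$, and apply Lemma 3.3(a) with $D=Lm$. For small $c$, the terms $k\ge2$ have total variance at most
$$\frac C{n_1}\sum_{k\ge2}(2Lm/n_1)^{k-1}=O(m/n^2).$$
By (1), (11), and (12), the remaining part of the estimator equals $n_1^{-1}\sum_{i>n_0}\varepsilon_i^2$ up to $O(1/n)$ in $L^2$. This average differs from the full-sample average by a centered variable with variance $\operatorname{Var}(\varepsilon^2)\,n_0/(nn_1)=O(m/n^2)$. This proves the first claim.

For the second claim, apply the first to the three terms of (10). Up to $o_P(n^{-1/2})$, the estimated numerator and denominator are the sample means of $\varepsilon\widetilde v$ and $\widetilde v^2$. Expanding their ratio gives the result. ∎

### E.3 Proof of Corollary 4.3

Let $\gamma=4Ld/n\ge4$ and $p(t)=1-tq(t)$. By (1), the bias is $\beta^\top\Sigma p(\Sigma)\beta=h^\top p(\Sigma)h$.

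For the first claim, use the Fejér polynomial
$$p(\sin^2\varphi)=\frac{\sin^2(K\varphi)}{K^2\sin^2\varphi},$$
which satisfies $0\le tp(t)\le K^{-2}$ on $[0,1]$. For the second, use the Chebyshev polynomial of degree $K-1$ for $[1/\kappa,1]$, normalized by $p(0)=1$. Its modulus on that interval is at most $2e^{-2(K-1)/\sqrt\kappa}$.

In both cases, $p$ has degree $K-1$, $p(0)=1$, and $|p|\le1$ on $[0,1]$. On the circle $|z-1|=\sqrt\gamma$, Bernstein's growth inequality gives
$$|p(z)|\le(2|2z-1|+1)^{K-1}\le(6\sqrt\gamma)^{K-1}.$$
Since $|z|\ge\sqrt\gamma/2$ there, $\sqrt\gamma\,\|q\|\le4(6\sqrt\gamma)^{K-1}$. Lemma 3.3(b) bounds the standard deviation by $CL(6\sqrt\gamma)^{K-1}/\sqrt n$, which is the stated term. ∎

### E.4 Proof of Proposition 4.4

The estimator $\widehat\sigma_q^2$ is a U-statistic with a symmetric kernel of order $K$. Let $\mu_k$ be the second moment of the $k$-th Hoeffding component of that kernel. The variances of $\widehat\sigma_q^2$ and of one member are, respectively,
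$$\sum_{k=1}^K\binom Kk^2\binom nk^{-1}\mu_k\qquad\text{and}\qquad\sum_{k=1}^K\binom Kk\lfloor n/K\rfloor^{-k}\mu_k .$$
The termwise ratio of the second to the first is at most $(K^K/K!)(1-K/n)^{-K}\le4e^K$. Given the data, the members are independent with mean $\widehat\sigma^2_q$. The law of total variance gives the factor five.

A member requires only the sums of path products over paths that visit each block at most once. After forming the Gram matrix, these can be computed by dynamic programming over the set of visited blocks and the last example. This takes $O(2^Kn^2)$ operations. ∎

## F PROOFS OF LEMMAS A.1 AND A.2

### F.1 Proof of Lemma A.1

Assumption 3.1 extends to complex linear forms with the same constant, by the triangle inequality in $L^2$ for $|\eta|^2=(\operatorname{Re}\eta)^2+(\operatorname{Im}\eta)^2$.

Up to the order of its indices, the first tensor is $\mathbb E[\phi\,\xi^{\otimes\ell}]$, where $\phi$ is a product of $4-\ell$ linear forms. With an independent copy $w'$, its squared Frobenius norm is
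$$\mathbb E\big[\phi(w)\overline{\phi(w')}\,\langle\xi,\xi'\rangle^\ell\big].$$
This is the expectation of a product of four factors. Each factor $\eta(w)\overline{\eta(w')}$ has $L^4$ norm at most $\sqrt L$. Each factor $\langle\xi,\xi'\rangle$ has $L^4$ norm at most $\sqrt{Ld}$, because $\mathbb E\langle\xi,\xi'\rangle^4\le L\,\mathbb E\|\xi\|^4\le L^2d^2$. By Hölder's inequality, the Frobenius norm is at most $Ld^{\ell/4}$.

Each factor of the subtracted tensor is either the identity matrix, of Frobenius norm $\sqrt d$, or a vector or scalar of norm at most $1$. So that tensor has Frobenius norm at most $d^{\ell/4}$. Since $L\ge1$, the difference has Frobenius norm at most $2Ld^{\ell/4}$, which proves (a).

For (b), contract the lone index with a unit vector. This replaces one copy of $\xi$ by a linear form of $L^2$ norm $1$. Now apply the Frobenius bound with $\ell-1$ indices.

For (c), the map is $X\mapsto\mathbb E[B_1XB_1]$. By Cauchy–Schwarz,
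$$|\mathbb E\operatorname{tr}(Y^*B_1XB_1)|\le\big(\mathbb E\|B_1Y\|_F^2\big)^{1/2}\big(\mathbb E\|XB_1\|_F^2\big)^{1/2}\le\|\mathbb EB_1^2\|\,\|X\|_F\|Y\|_F .$$
Finally, $\mathbb EB_1^2=\mathbb E[\|\xi\|^2\xi\xi^\top]-I\preceq D(P)I$. ∎

### F.2 Proof of Lemma A.2

We use the classical construction of Faber polynomials. We construct $\Phi$; exchanging the two slits gives $\Psi$.

The complement of $\mathcal I\cup\mathcal J$ has a conformal map $\chi$ onto an annulus $\{1<|\cdot|<e^\mu\}$, with $|\chi(s)|=e^{\mu\omega(s)}$. After a rotation, $\chi$ commutes with conjugation. Let $m=\lceil(\log n)/(2\mu)\rceil$, so that
$$n^{\omega(s)/2}\le|\chi(s)|^m\le e^\mu n^{\omega(s)/2}.$$
It suffices to make $\chi^m$ analytic across $\mathcal J$ by subtracting a function that is bounded independently of $m$.

Send $\mathcal J$ to $[-1,1]$ by a real Möbius map, and write the new coordinate as $(t+1/t)/2$ with $|t|>1$. As a function of $t$, $\chi$ is analytic in some annulus $1<|t|<r_0$, and $|\chi|\to1$ as $|t|\to1$. By reflection, it extends to $1/r_0<|t|<r_0$, with $|\chi|\le1$ for $|t|\le1$.

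The Laurent coefficients $c_j$ of $\chi^m$ are real, and Cauchy's estimates give $|c_{-j}|\le r_0^{-j}$ for $j\ge0$. Since $|\chi^m|=1$ on the unit circle, both $\sum_{j\ge1}c_{-j}t^{-j}$ and $\sum_{j\ge1}c_jt^j$ are bounded there by a constant independent of $m$. By the maximum principle,
$$E(t)=\sum_{j\ge1}(c_{-j}-c_j)t^{-j}$$
is bounded by such a constant for all $|t|\ge1$.

Set $\Phi=\chi^m-E$. Near the unit circle it equals $c_0+\sum_{j\ge1}c_j(t^j+t^{-j})$, which is an analytic function of $(t+1/t)/2$. Thus $\Phi$ extends analytically across $\mathcal J$ and satisfies the stated bounds. ∎
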